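# Counting more factors than observations: the exact limit of dimensionality determination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criteria for the number of common factors look for the place where the sample eigenvalues drop, so with $n$ observations they never report more than $n$ factors. We ask whether this ceiling belongs to the criteria or to the problem. We consider Gaussian approximate factor models of arbitrarily high dimension, with unknown factor strengths and unknown idiosyncratic covariance. When the number of factors is at most $D\ge n$, we show that it can be determined exactly, with probability tending to one, if and only if $D-n=o(n/\log n)$. In the critical window, the limit of the minimax error probability is found in closed form. Dominating eigenvalues do not move the threshold: for any $\alpha<1$, as many as $\alpha n$ factors may be arbitrarily strong.

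## 1 Introduction

This paper is motivated by a feature of the thresholding double ridge ratio criterion (TDRR) of Zhu, Wang and Zhu (2016). Consider the approximate factor model

$$Y_i=\mathbf BF_i+U_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $Y_i\in\mathbb R^p$, $F_i\in\mathbb R^d$, and $p$ may be far larger than $n$. Most criteria search for $d$ below a small preset bound. TDRR searches all indices up to $p-2$ and takes the last drop, so that dominating eigenvalues do not cause underdetermination. But only $n$ sample eigenvalues are nonzero, and the indices beyond $n$ are never selected. How many factors can be counted from $n$ observations, by any method? And how much do dominating eigenvalues reduce this number?

Three lines of work bear on these questions. The first treats fixed $d$, by information criteria (Bai and Ng, 2002) or by ratios (Ahn and Horenstein, 2013; Zhu et al., 2016; Zeng and Zhu, 2019). The second lets $d$ grow slowly; see Li, Li and Shi (2017), and Cai, Han and Pan (2020), who allow $d=o(n^{1/6})$. These methods need one sample eigenvalue for each factor. The third estimates the whole population spectrum. Kong and Valiant (2017) do so with fewer observations than dimensions, but their guarantee concerns the average error over all eigenvalues and does not resolve a single one. We know of no earlier result on exact determination of $d$ in (1.1) when $d>n$.

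Our findings are as follows, with $D\ge n$ an upper bound for $d$.

1. The sample size is not the ceiling. Consistent determination is possible exactly when $D-n=o(n/\log n)$.
2. When $D-n\sim\tau n/\log n$, the minimax error probability has an explicit limit. If the factor strengths may differ by a ratio $\kappa$, then $\kappa$ enters through the arithmetic-geometric mean of $\kappa$ and $\kappa-1$.
3. The threshold is unchanged when $r$ factors may be arbitrarily strong, provided $r/n$ stays away from one. This proviso cannot be dropped.

Several ingredients are borrowed. Unbiased estimation of traces by cycles is used by Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017). The duality between polynomial approximation and moment matching goes back to Lepski, Nemirovski and Spokoiny (1999). Wu and Yang (2019) apply it to the support size of a distribution, a discrete analogue of $d$. Fanizza, O'Donnell and Wadhwa (2026) use moment matching for rank testing of quantum states. Gaussian limits of log-likelihood ratios are known for finitely many weak spikes (Onatski, Moreira and Hallin, 2014), and Banerjee and Ma (2022) derive such limits from cycles. Our lower bound has to compare two spectra that differ in polynomially many eigenvalues. The tool for this is an inequality for Wishart matrices, Lemma 7.3.

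Section 2 fixes the model. Section 3 constructs the criterion and gives the exact limit. Section 4 deals with dominating factors. Numerical values and concluding remarks are in Sections 5 and 6, and all proofs are in the appendix.

## 2 A Brief Review on Factor Models and Cycles

### 2.1 The Approximate Factor Model

As in Zhu et al. (2016), the factors and errors are normal. We take $F_i\sim N(0,I_d)$ and $U_i\sim N(0,\Psi)$, all independent. Correlation among the factors is absorbed into $\mathbf B$. The *strengths* $\mu_1\ge\dots\ge\mu_d$ are the eigenvalues of $\mathbf B^\top\mathbf B/p$.

Fix $\kappa>1$ and $\sigma>0$. Let $D$ and $p$ depend on $n$, with $D\ge n$ and $p\ge2D$. There is no upper bound on $p$. Let $\mathcal M_r$ be the class of models (1.1) with

$$d\le D,\qquad \|\Psi\|_{\rm op}\le\sigma^2,\qquad \mu_j\ge1/\kappa\ \text{ for all } j,\qquad \mu_j\le1\ \text{ for } j>r .$$

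Thus up to $r$ factors may dominate without limit. The bound $1$ only fixes the unit of measurement. The minimax error probability is

$$\mathcal R_n(r)=\inf_{\hat d}\ \sup_{\mathcal M_r}P(\hat d\ne d),$$

where the infimum is over all estimates, possibly randomized.

### 2.2 Unbiased Estimation by Cycles

Let $X_1,\dots,X_n$ be independent $N(0,\Gamma)$ vectors in $\mathbb R^p$, where $\Gamma$ has eigenvalues $1\ge\gamma_1\ge\dots\ge\gamma_p\ge0$. For the class $\mathcal M_0$ we take $X_i=Y_i/\sqrt{p+\sigma^2}$. Write $n^{\underline k}=n(n-1)\cdots(n-k+1)$. Define $h_0=p$ and

$$h_k=\frac1{n^{\underline k}}\sum_{j_1,\dots,j_k\ \rm distinct}\operatorname{tr}\prod_{l=1}^k\big(I_p-X_{j_l}X_{j_l}^\top\big).$$

By independence, $Eh_k=\sum_j(1-\gamma_j)^k$. This sum involves all $p$ population eigenvalues, although only $n$ sample eigenvalues are nonzero.

## 3 Determining More Factors than Observations

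### 3.1 The Motivation and Criterion Construction

Suppose for a moment that $\Psi=0$ and all strengths are one. Then $\mathbf Y^\top\mathbf Y/p$, with $\mathbf Y=(Y_1,\dots,Y_n)$, is a Wishart matrix with $d$ degrees of freedom. For $d\ge n$, one more factor raises its expected log-determinant by about $\log\{d/(d-n+1)\}$, and the variance is about twice this number. The shift therefore exceeds the standard deviation when $d/n\to1$. In the actual model, this shift must be separated from the effects of $d$ unknown strengths and an unknown $\Psi$.

For a real polynomial $f(z)=\sum_{k=0}^Kw_kz^k$, define

$$\tilde d_f=p-\sum_{k=0}^Kw_kh_k,\qquad \hat d_f=\text{the integer nearest to }\tilde d_f. \tag{3.1}$$

Then $E\tilde d_f=\sum_j\{1-f(1-\gamma_j)\}$. We want $f$ to be negligible at the factor eigenvalues and close to one at the others. The variance will be controlled by

$$\mathcal V(f)=2\sum_{k\ge1}k\,w_k^2\,(D/n)^k .$$

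All quantities may depend on $n$. Assume the following conditions.

- **A1.** $d\le D$, $D\ge n$, $K=O(\log n)$, $K(D-n)=O(n)$ and $K^2\sum_{j>d}\gamma_j^2\to0$.
- **A2.** $f(1)=1$, $f'(1)=0$, $\max_{j\le d}|f(1-\gamma_j)|=o(1/n)$ and $\bar v:=\limsup\mathcal V(f)<\infty$.

**Theorem 3.1.** *Under A1 and A2, $\limsup E(\tilde d_f-d)^2\le\bar v$, and every subsequential limit law of $\tilde d_f-d$ is centered normal with variance at most $\bar v$. In particular,*

$$\limsup P(\hat d_f\ne d)\le2\Phi\{-1/(2\sqrt{\bar v})\},$$

*where $\Phi$ is the standard normal distribution function.*

A simple choice shows where the scale $n/\log n$ comes from. For $K_1\gg K_0$, take

$$f(z)=\frac1{H_0}\sum_{l=1}^{K_1}\Big(\frac{z^{K_0+l}}{K_0+l}-\frac{z^{K_0+K_1+l}}{K_0+K_1+l}\Big),$$

where $H_0=\log(K_1/K_0)+O(1)$ makes $f(1)=1$. Then $f'(1)=0$. On $\mathcal M_0$, the $o(1/n)$ bound in A2 holds when $K_0$ is a large multiple of $\log n$. Also $\mathcal V(f)=O(1/H_0)$ when $K_1(D-n)\le n$. The error probability is thus small if there is a wide range of degrees between $\log n$ and $n/(D-n)$.

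If all strengths were one, $K_0=1$ would do, and $D-n=o(n)$ would suffice. The logarithm is the price of unknown strengths.

### 3.2 The Exact Error Probability

Let $\operatorname{agm}$ denote the arithmetic-geometric mean. Define

$$A_\kappa=\frac2\pi\operatorname{agm}(\kappa,\kappa-1),\qquad J(\theta)=\int_\theta^\infty\frac{e^{-t}}t\,dt-\frac{e^{-\theta}}{1+\theta}.$$

Minimizing a quadratic in $b$ shows that

$$J(\theta)=\min_b\int_1^\infty(1-bt)^2e^{-\theta t}\,\frac{dt}t, \tag{3.2}$$

with minimizer $b_\theta=\theta/(1+\theta)$. The function $J$ decreases continuously from $J(0)=\infty$ to $J(\infty)=0$.

**Theorem 3.2.** *If $(D-n)\log n/n\to\tau\in[0,\infty]$, then*

$$\lim_{n\to\infty}\mathcal R_n(0)=2\Phi\Big(-\sqrt{J(\tau A_\kappa)/8}\Big).$$

*The limit is attained by an estimate of the form (3.1). In particular, $\mathcal R_n(0)\to0$ if and only if $D-n=o(n/\log n)$, and $\mathcal R_n(0)\to1$ if and only if $(D-n)\log n/n\to\infty$.*

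The limit does not depend on $p$ or $\sigma$. The lower bound uses only matrices $\Psi$ that are multiples of the identity, so arbitrary cross-sectional correlation costs nothing further. The second term of $J$ comes from the unknown idiosyncratic variance, which forces the constraint $f'(1)=0$.

## 4 Determining the Number of Factors under Dominating Eigenvalues

Very strong factors would make the cycles unstable. We remove them by projecting the later observations off the span of the earlier ones.

Suppose that $r\le\alpha n$ for a constant $\alpha\in(0,1)$. Put $n_2=\lfloor(1-\alpha)n/2\rfloor$, $n_1=n-n_2$ and $n^*=n-\lceil n_2/2\rceil$.

- **S1.** Let $\hat d_0$ be the number of eigenvalues of $\mathbf Y^\top\mathbf Y$ that exceed $p\sqrt n$. If $\hat d_0<n^*$, report $\hat d_0$.
- **S2.** Otherwise, project $Y_{n_1+1},\dots,Y_n$ onto the orthogonal complement of $Y_1,\dots,Y_{n_1}$. Divide by $\sqrt{C_0p}$, where $C_0$ is a large constant.
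- **S3.** Apply (3.1) to these $n_2$ vectors and add $n_1$ to the result.

**Theorem 4.1.**

*(I) If $\limsup r/n<1$, then $\mathcal R_n(r)\to0$ if and only if $D-n=o(n/\log n)$. In that case S1–S3, with a suitable $f$, is uniformly consistent on $\mathcal M_r$.*

*(II) Whenever $n-r\to\infty$, $\mathcal R_n(r)\to0$ requires $D-n=o\{(n-r)/\log(n-r)\}$.*

Hence one or two dominating eigenvalues, or even $0.99n$ of them, do not change the range in which $d$ can be determined consistently. By (II), the range does shrink when $r/n\to1$.

## 5 Numerical Values

The table evaluates the limit in Theorem 3.2; it is not a simulation. It also gives the asymptotic bound $\sqrt{2/J(\theta)}$ on the standard deviation of the optimal $\tilde d_f$. For reference, $A_2\approx0.93$ and $A_{10}\approx6.04$.

| $\theta=\tau A_\kappa$ | $1$ | $10^{-1}$ | $10^{-2}$ | $10^{-4}$ | $10^{-8}$ |
|---|---|---|---|---|---|
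| $J(\theta)$ | 0.035 | 1.00 | 3.06 | 7.63 | 16.8 |
| standard deviation | 7.5 | 1.41 | 0.81 | 0.51 | 0.34 |
| minimax error probability | 0.95 | 0.72 | 0.54 | 0.33 | 0.15 |

Throughout the window, a count of order $n$ is recovered with an error that is bounded in probability. The chance of being exactly right approaches one only slowly as $\theta\to0$, and by Theorem 3.2 no method avoids this.

## 6 Concluding remarks

The number of pervasive factors remains determinable after the sample eigenvalues have run out, up to an excess of order $n/\log n$. The spread of the strengths sets the constant in the critical window, while dominating factors do not affect its order.

Our results are asymptotic and assume independent normal observations. Direct evaluation of (3.1) from the Gram matrix takes $n^{O(\log n)}$ operations, and we have not developed a practical implementation. When $r/n\to1$, we prove only the necessary condition in Theorem 4.1(II).

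## 7 Appendix: Proofs

### 7.1 Notation and Cited Results

Throughout, $C$ is a constant that may change from line to line, $Z\sim N(0,1)$, and $\mathrm{He}_l$ are the monic Hermite polynomials. For a random positive semidefinite $n\times n$ matrix $S$ with law $P$, write

$$\hat P(T)=Ee^{-\operatorname{tr}(TS)/2},\qquad R=I-(I+T)^{-1},\qquad T\succeq0 .$$

This Laplace transform determines finite signed measures on the positive semidefinite cone.

**Fact 1** (Davidson and Szarek, 2001). With probability at least $1-2e^{-t^2/2}$, the singular values of an $a\times b$ standard normal matrix, $a\ge b$, lie in $[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]$.

**Fact 2** (Macdonald, 1995, Section VII.2). Let $\mathsf p_k$ be an indeterminate of degree $k$, for $k\ge1$. Declare the monomials $\prod\mathsf p_k^{m_k}$ orthogonal, with squared norms $\prod(2k)^{m_k}m_k!$. The zonal polynomials $C_\lambda$, with $\lambda$ a partition of $k$, form an orthogonal basis in degree $k$. Evaluate at an $n\times n$ matrix $R$ by setting $\mathsf p_k=\operatorname{tr}R^k$. Then $C_\lambda(R)=0$ if $\lambda$ has more than $n$ parts, and

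$$k!\,C_\lambda(I_n)=(n/2)_\lambda\|C_\lambda\|^2,\qquad (a)_\lambda=\prod_{(i,j)\in\lambda}\{a+j-1-(i-1)/2\}.$$

**Fact 3** (Constantine, 1966; Muirhead, 1982, Section 7.6). Let $S_0=\sum_{j\le N}g_jg_j^\top$, with $N>n$ and $g_j$ independent $N(0,I_n)$. For partitions $\lambda$ with at most $n$ parts, the suitably normalized Laguerre polynomials $\ell_\lambda(S_0)$ are mutually orthogonal and satisfy

$$E\{\ell_\lambda e^{-\operatorname{tr}(TS_0)/2}\}=\det(I+T)^{-N/2}C_\lambda(R),\qquad E\ell_\lambda^2=|\lambda|!\,C_\lambda(I_n)/(N/2)_\lambda .$$

### 7.2 Proofs

The first lemma serves both the upper and the lower bound. Let $g_1,\dots,g_N$ be independent standard normal vectors of any common dimension, and let $\Delta_j=g_jg_j^\top-I$. Given arrays $c_s(i_1,\dots,i_s)$, $s\le K$, symmetric in their arguments, set

$$\mathcal C_s(\mathbf j)=\frac1s\sum_{\mathbf i}c_s(\mathbf i)\prod_{l=1}^s(\Delta_{j_l})_{i_li_{l+1}},\qquad i_{s+1}=i_1,$$

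$$V^{[m]}=\sum_{s_1,\dots,s_m\le K}\frac1{N^{\underline{s_1+\dots+s_m}}}\sum\ \prod_{a=1}^m\mathcal C_{s_a}(\mathbf j^{(a)}),\qquad v=\sum_{s\le K}\frac2{sN^s}\sum_{\mathbf i}c_s(\mathbf i)^2 .$$

The inner sum in $V^{[m]}$ is over label vectors $\mathbf j^{(1)},\dots,\mathbf j^{(m)}$ whose $s_1+\dots+s_m$ entries are all distinct.

**Lemma 7.1.** *Suppose $|c_s(\mathbf i)|\le H\prod_l\pi_{i_l}$ with $H\ge1$ and $\pi_i\in[0,1]$. Put $\Pi=\max(N,\sum\pi_i^2)$. If $K$, $H$ and $(\Pi/N)^K$ are $N^{o(1)}$, then for fixed $m_1,\dots,m_b$ with sum $m$,*

$$E\prod_aV^{[m_a]}=v^{m/2}E\prod_a\mathrm{He}_{m_a}(Z)+O(N^{-1+o(1)}).$$

**Proof.** Fix the $m$ cycle lengths, with sum $s\le mK$. View each cycle as a polygon, whose edges carry the labels $j$ and whose corners carry the indices $i$. The polygons of one factor $V^{[m_a]}$ form a block. On the $2s$ half-edges, let the matching $\mathsf a$ join the two halves of each edge, and let $\mathsf b$ join the two half-edges at each corner.

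By Wick's formula, the expectation is a sum over perfect matchings $\mathsf w$ that share no pair with $\mathsf a$. The labels must be constant on the loops of $\mathsf a\cup\mathsf w$, and the indices on the loops of $\mathsf b\cup\mathsf w$. Labels within a block are distinct, so $\mathsf w$ has no pair inside a block. Every loop therefore has at least four half-edges.

Let $l_{\mathsf a}$ and $l_{\mathsf b}$ count the two kinds of loops. Then $e=s-l_{\mathsf a}-l_{\mathsf b}$ is a nonnegative integer. Each index loop has at least two corners. Hence the contribution of $\mathsf w$ is in absolute value at most

$$CH^mN^{l_{\mathsf a}-s}\,\Pi^{l_{\mathsf b}}\le N^{-e+o(1)}.$$

Call a half-edge bad if it lies on a loop of length at least six. The sum of (length $-4$) over all loops is $4e$, so at most $12e$ half-edges are bad. At any other half-edge $x$ we have $\mathsf wx=\mathsf{awa}x=\mathsf{bwb}x$, so $\mathsf wx$ is determined by the value of $\mathsf w$ at either neighbour of $x$. Thus $\mathsf w$ is determined by the bad half-edges, its values there, and its value at one half-edge of each polygon. There are at most $(2s)^m(4s^2+1)^{12e}$ such matchings. Summing over $e\ge1$ and over the $K^m$ choices of lengths gives $O(N^{-1+o(1)})$.

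If $e=0$, then $\mathsf w$ commutes with $\mathsf a$ and $\mathsf b$. It glues the polygons in pairs of equal length from different blocks, and a pair of length $s'$ can be glued in $2s'$ ways. By symmetry of $c_{s'}$, each gluing has index sum $\sum c_{s'}^2$. The number of labelings is $N^{s/2}\{1+O(s^2/N)\}$. After summation over the lengths, each pairing of the polygons contributes $v^{m/2}\{1+O(K^2/N)\}$, where $v\le N^{o(1)}$. The number of pairings with no pair inside a block is $E\prod\mathrm{He}_{m_a}(Z)$. $\Box$

**Lemma 7.2.** *Let $(1-y)\log n\to\tau\in(0,\infty)$. Put $\delta=1-1/\kappa$ and $\theta=\tau A_\kappa$, and fix $0<\epsilon<1/2$.*

*(I) There are real polynomials $f=\sum w_kz^k$ of degree $O(\log n)$ with $f(1)=1$, $f'(1)=0$, $\max_{[0,\delta]}|f|=o(1/n)$ and*

$$\Big(\sum_kkw_k^2y^{-k}\Big)^{-1}\to\min_b\int_{1+\epsilon}^{1/\epsilon}(1-bt)^2e^{-\theta t}\frac{dt}t .$$

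*(II) There are $0<c=O(1/\log n)$ and a signed measure $\nu$ on $[0,\delta/\sqrt y]$, with finitely many atoms, integer weights and total variation $O(n^{1-\epsilon})$, such that*

$$\limsup\sum_{k\ge1}\Big(1-ck+\int a^k\,d\nu\Big)^2\frac{y^k}k\le\int_{1-\epsilon}^\infty(1-b_\theta t)^2e^{-\theta t}\frac{dt}t .$$

**Proof.** Let $\chi$ map the unit disc minus $[0,\delta]$ conformally onto an annulus $\{\varrho<|w|<1\}$, preserving the unit circle, with $\chi(1)=1$. It commutes with conjugation and extends analytically across the circle. The function $\omega=\log|\chi|/\log\varrho$ is harmonic, equal to $0$ on the circle and to $1$ on the slit.

The map $\zeta=(1-z)/(1+z)$ takes the domain to the right half-plane minus $[k_0,1]$, where $k_0=1/(2\kappa-1)$. By the Schwarz–Christoffel formula,

$$\omega=\frac1{\mathbf K}\operatorname{Re}\int_0^\zeta\frac{du}{\sqrt{(k_0^2-u^2)(1-u^2)}},$$

where $\mathbf K$ is the integral over $[0,k_0]$. Gauss's formula gives $\mathbf K=\pi/\{2\operatorname{agm}(1+k_0,1-k_0)\}$. Hence $\omega(z)\sim(1-z)/(2k_0\mathbf K)=A_\kappa(1-z)$ as $z\uparrow1$. With $L=\log n/\log(1/\varrho)$ and $x=\chi(\sqrt y)$, we obtain

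$$\varrho^L=1/n,\qquad x^{2L}\to e^{-\theta}. \tag{7.1}$$

*Proof of Part (I).* Let $u(w)=\sum u_kw^k$, where

$$u_k=\lambda x^k(1-bk/L)/k,\qquad (1+\epsilon)L\le k\le L/\epsilon .$$

Choose $b$ to minimize $\sum x^{2k}(1-bk/L)^2/k$ over this range of $k$, and let $1/\lambda$ be the minimum. The first-order condition says $u'(x)=0$, and it follows that $u(x)=1$ and $\sum ku_k^2=\lambda$. By (7.1), $1/\lambda$ has the stated limit. Also $\sum|u_k|=O(1)$ by Cauchy–Schwarz.

As in Faber's construction, take a small fixed $h>0$ and define

$$\tilde f(z)=\frac1{2\pi i}\oint_{|\zeta|=1+3h}\frac{u(\chi(\zeta))}{\zeta-z}\,d\zeta .$$

Move the contour to the fixed curve $|\chi|=\varrho^{(1+\epsilon/2)/(1+\epsilon)}$, on which $u\circ\chi=O(n^{-1-\epsilon/2})$. This gives

$$\tilde f=O(n^{-1-\epsilon/2})\ \text{ on }[0,\delta],\qquad \tilde f=u\circ\chi+O(n^{-1-\epsilon/2})\ \text{ in a fixed neighbourhood of }|z|=1 .$$

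Since $|\tilde f|\le n^C$ on $|z|\le1+2h$, a Taylor polynomial of degree $O(\log n)$ approximates $\tilde f$ within $n^{-2}$ on $|z|\le1+h$. Replace $\tilde f$ by this polynomial. Then add a linear function of size $O(n^{-1-\epsilon/2})$ to make $\tilde f(\sqrt y)=1$ and $\tilde f'(\sqrt y)=0$ exactly. The polynomial $f(z)=\tilde f(\sqrt y\,z)$ has all the required properties, because

$$\sum kw_k^2y^{-k}=\frac1{2\pi i}\oint_{|z|=1}\overline{\tilde f}\,d\tilde f=\frac1{2\pi i}\oint_{|w|=1}\bar u\,du+o(1)=\lambda+o(1).$$

*Proof of Part (II).* Take any real polynomial $f=\sum w_kz^k$ and let $\tilde f(z)=f(z/\sqrt y)$. Expand $\tilde f\circ\chi^{-1}=\sum_{k\in\mathbb Z}u_kw^k$ on the annulus. With $c=b_\theta x/\{L\sqrt y\,\chi'(\sqrt y)\}$,

$$f(1)-cf'(1)=\sum_{k\in\mathbb Z}u_kx^k(1-b_\theta k/L).$$

Cauchy's estimate gives $|u_k|\le\varrho^{-k}\max_{[0,\delta]}|\tilde f|$. So the part of the sum with $k\le(1-\epsilon)L$ is a linear functional of $f$ bounded by $Cn^{1-\epsilon}\max_{[0,\delta/\sqrt y]}|f|$. By the Riesz theorem it equals $-\int f\,d\nu_0$, for a signed measure $\nu_0$ of total variation $O(n^{1-\epsilon})$.

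Conformal invariance of the Dirichlet integral gives

$$\sum_{k\in\mathbb Z}ku_k^2(1-\varrho^{2k})=\sum_kkw_k^2y^{-k},$$

and all terms on the left are nonnegative. By Cauchy–Schwarz,

$$\Big\{f(1)-cf'(1)+\int f\,d\nu_0\Big\}^2\le\{1+o(1)\}\sum_kkw_k^2y^{-k}\sum_{k>(1-\epsilon)L}\frac{x^{2k}(1-b_\theta k/L)^2}k,$$

uniformly in $f$. Taking the supremum over $f$ with $w_0=0$ and using (7.1) proves the inequality in (II) for $\nu_0$.

It remains to round $\nu_0$. Put $W(t)=\nu_0((t,\infty))$, so that $\int a^kd\nu_0=\int kt^{k-1}W(t)\,dt$. Divide $[0,\delta/\sqrt y]$ into $q=\lceil n^{1-\epsilon}\rceil$ equal cells. On each cell, replace $W$ by a step function with the same integral and at most one jump, whose values are the two integers bracketing the cell average.

The resulting $\tilde W$ is the tail function of an integer-weighted measure $\nu$ of total variation $O(q)$, and $\int|W-\tilde W|=O(1)$. Since $kt^{k-1}$ varies by at most $k^2/q$ on a cell, $\int a^kd(\nu-\nu_0)=O(k^2/q)$. This is negligible, because $\sum_kk^3y^k/q^2\to0$. $\Box$

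For the next lemma, a *linear series* is a series $\sum b_k\mathsf p_k$ with real coefficients of at most polynomial growth. Let $\Theta$ be an entire function, with real coefficients, of finitely many linear series. Write $\Theta^*$ for its value at

$$\mathsf p_k=(2k\beta^k)^{1/2}\zeta_k,\qquad k\ge1 .$$

Here the $\zeta_k$ are standard complex normal, $\beta\sim\mathrm{Beta}\{n/2,(N-n)/2\}$, and all are independent.

**Lemma 7.3.** *Let $P$ be the law of $S_0+S'$, where $S_0$ is as in Fact 3 and $S'\succeq0$ is independent of $S_0$. If $E|\Theta^*|^2<\infty$, then $\hat P(T)\Theta(R)$ is the Laplace transform of a signed measure of total variation at most $(E|\Theta^*|^2)^{1/2}$.*

**Proof.** Write the homogeneous part of degree $k$ as $\Theta_k=\sum_{|\lambda|=k}b_\lambda C_\lambda$. Since $E\zeta^a\bar\zeta^b=a!\,1\{a=b\}$, we have $E|\Theta_k^*|^2=E\beta^k\sum b_\lambda^2\|C_\lambda\|^2$. The substitution $\zeta_k\mapsto e^{ikt}\zeta_k$ preserves the joint law, so Parseval's identity gives $E|\Theta^*|^2=\sum_kE|\Theta_k^*|^2$.

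Let $\lambda$ have at most $n$ parts, and list its cells row by row. The $l$th cell has $j-1-(i-1)/2\le l-1$. The ratio $(n/2+t)/(N/2+t)$ is positive and increasing for $t>-n/2$. Hence, by Facts 2 and 3,

$$\frac{E\ell_\lambda^2}{\|C_\lambda\|^2}=\frac{(n/2)_\lambda}{(N/2)_\lambda}\le\prod_{l=0}^{k-1}\frac{n/2+l}{N/2+l}=E\beta^k .$$

So $\ell=\sum b_\lambda\ell_\lambda$ converges in $L^2$, and $E\ell^2\le E|\Theta^*|^2$. The signed measure $E[\ell(S_0)1\{S_0+S'\in\cdot\}]$ has transform $\hat P(T)\sum_k\Theta_k(R)$. The sum equals $\Theta(R)$, because $z\mapsto\Theta(zR)$ is analytic for $|z|<1/\|R\|_{\rm op}$ and $\|R\|_{\rm op}<1$. $\Box$

**Proof of Theorem 3.1.** Put $a_i=1-\gamma_i$. Cauchy–Schwarz gives $\max_{[0,1]}|f''|=O(K^2)$. Therefore

$$|E\tilde d_f-d|\le\sum_{i\le d}|f(a_i)|+CK^2\sum_{i>d}\gamma_i^2\to0 .$$

We may take $\Gamma$ diagonal and write $I-X_jX_j^\top=(I-\Gamma)-\Gamma^{1/2}\Delta_j\Gamma^{1/2}$. Expand the product in $h_k$. Choosing $s$ of the $k$ cyclic positions, with one of them marked, amounts to choosing a starting position and gaps $t_1+\dots+t_s=k$ with $t_l\ge1$. Hence $\tilde d_f-E\tilde d_f=V^{[1]}$, with $N=n$ and

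$$c_s(\mathbf i)=(-1)^{s-1}\sum_kkw_k\,q_k(\mathbf i),\qquad q_k(\mathbf i)=\sum_{t_1+\dots+t_s=k}\ \prod_l\gamma_{i_l}a_{i_l}^{t_l-1}.$$

Here $q_k(\mathbf i)$ is the probability that independent geometric variables with success probabilities $\gamma_{i_l}$ sum to $k$. So $|c_s(\mathbf i)|\le H\prod\pi_{i_l}$, with $H=O(\sqrt K)$ and $\pi_i=\min(1,K\gamma_i)$. By A1, $\sum_{i>d}\pi_i^2\to0$ and $(\Pi/n)^K=O(1)$. Lemma 7.1 shows that the moments of $V^{[1]}$ are those of $N(0,v)$, up to $o(1)$. It remains to prove $v\le\mathcal V(f)+o(1)$.

The tuples $\mathbf i$ that contain an index above $d$ contribute $O(KH^2/n)$ to $v$. For the others, use $c_s(\mathbf i)^2\le\sum_kk^2w_k^2q_k(\mathbf i)$, and $(d/n)^s\le(D/n)^k$ for $s\le k$. With $\phi(z)=d^{-1}\sum_{i\le d}\gamma_iz/(1-a_iz)$, their contribution is at most

$$2\sum_kk^2w_k^2(D/n)^k\,[z^k]\{-\log(1-\phi(z))\},$$

where $[z^k]$ extracts a coefficient. Now

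$$1-\phi(z)=\frac{1-z}d\sum_{i\le d}\frac1{1-a_iz}=(1-z)\frac{\prod_l(1-b_lz)}{\prod_l(1-a_{(l)}z)},$$

where $a_{(1)}>a_{(2)}>\cdots\ge0$ are the distinct values of the $a_i$, $i\le d$, and $a_{(l)}>b_l>a_{(l+1)}$. The coefficient is therefore $(1+\sum b_l^k-\sum a_{(l)}^k)/k\le1/k$. $\Box$

**Proof of Theorem 3.2.** Assume first that $0<\tau<\infty$.

*Upper bound.* Fix $\kappa'>\kappa$. By Weyl's inequalities, for large $n$ every model in $\mathcal M_0$ has $\gamma_1\le1$, $\gamma_j\ge1/\kappa'$ for $j\le d$, and $\sum_{j>d}\gamma_j^2\le\sigma^4/p$. Take $f$ from Lemma 7.2(I), with $\kappa'$ and $y=n/D$. Apply Theorem 3.1 to a sequence of nearly worst models. By (3.2), $\bar v\to2/J(\tau A_\kappa)$ as $\epsilon\to0$ and $\kappa'\downarrow\kappa$. Letting $\epsilon$ and $\kappa'$ vary slowly with $n$ gives an estimate with the stated bound.

*Lower bound, Step 1: the hypotheses.* Fix $1<\kappa'<\kappa$, $\epsilon\in(0,1/2)$ and an integer $M\ge1$. Put $N=D-\lceil n^{1-\epsilon/2}\rceil$ and $y=n/N$. Take $c$ and $\nu$ from Lemma 7.2(II) with $\kappa'$, and call the integral there $J'$. Regard the positive and negative parts $\nu_\pm$ as multisets, padded with zeros to a common size.

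For $j=0,\dots,M$, define a list $a_1,\dots,a_p$ as follows. The first $d_j=D-j$ entries consist of $j$ copies of $\nu_+$, $M-j$ copies of $\nu_-$, and zeros. The other entries equal $1-\psi_j/p$, where

$$\psi_0=\sigma^2/2,\qquad \psi_{j+1}=\psi_j+cp/(p-d_j).$$

Under hypothesis $j$, let $\operatorname{Cov}(Y_i)=p\,O\operatorname{diag}(1-a_i)O^\top$, with $O$ a uniformly random orthogonal matrix. For large $n$, this is a model in $\mathcal M_0$ with $d_j$ factors and $\Psi=\psi_jI$, and at least $N$ of the $a_i$ are zero.

The law of $\mathbf Y$ is invariant under orthogonal maps on the left. So $S=\mathbf Y^\top\mathbf Y/p$ is sufficient for $j$. It has the law of $\sum_i(1-a_i)g_ig_i^\top$, with $g_i$ independent $N(0,I_n)$. Since $I+(1-a)T=(I+T)(I-aR)$, its log-Laplace transform is

$$-\frac p2\log\det(I+T)+\sum_{k\ge1}\frac{\sum_ia_i^k}{2k}\operatorname{tr}R^k. \tag{7.2}$$

Let $P$ and $Q$ be the laws of $S$ under hypotheses $j$ and $j+1$. We shall prove that their total variation distance satisfies

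$$\limsup\mathrm{TV}(P,Q)\le1-2\Phi\big(-\sqrt{J'/8}\big). \tag{7.3}$$

*Step 2: an expansion.* For $0\le t\le1$, let $P_t$ be the law obtained from $P$ by replacing $\psi_j$ with $\psi(t)=\psi_j+t(\psi_{j+1}-\psi_j)$ in the last $p-d_j$ entries. By (7.2),

$$\xi:=\log\frac{\hat Q}{\hat P_1}=\sum_k\frac{\Lambda_k'}{2k}\mathsf p_k,\qquad \eta_t:=\log\frac{\hat P_1}{\hat P_t}=\sum_k\frac{\Lambda_k''(t)}{2k}\mathsf p_k,$$

where

$$\Lambda_k'=(1-\psi_{j+1}/p)^k+\int a^kd\nu,\qquad \Lambda_k''(t)=(p-d_j)\{(1-\psi_{j+1}/p)^k-(1-\psi(t)/p)^k\}.$$

Both $|\Lambda_k''|$ and $|\partial_t\Lambda_k''|$ are at most $ck$. Also

$$\Lambda_k:=\Lambda_k'+\Lambda_k''(0)=1-ck+\int a^kd\nu+O(k^2/p).$$

Since $c^2\sum ky^k=O(1)$, Lemma 7.2(II) gives

$$\limsup\sum_k\Lambda_k^2y^k/k\le J',\qquad \sum_k\Lambda_k'^2y^k/k=O(1),\qquad \sup_k\Lambda_k'^2=O(\log n). \tag{7.4}$$

For the last bound, use the middle one when $k\le C\log n$, and $|\Lambda_k'|\le1+n(1-1/\kappa)^k$ otherwise.

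Let $e_m(z)=\sum_{l\le m}z^l/l!$ and $K=\lceil\log^3n\rceil$. Let $\bar\xi=\sum_{k\le K}\Lambda_k\mathsf p_k/(2k)$ be the truncation of $\xi+\eta_0$. Integrate the $t$-derivative of $e^{-\eta_t}e_m(\eta_t)$ over $[0,1]$ and multiply by $\hat Q$. This gives

$$\hat Q=\hat P\,e_m(\bar\xi)+\hat P\,\Theta+\int_0^1\hat P_t\,\Theta^{(t)}\,dt, \tag{7.5}$$

where

$$\Theta=e^\xi e_m(\eta_0)-e_m(\bar\xi),\qquad \Theta^{(t)}=-e^\xi\,\dot\eta_t\,\eta_t^m/m!\,.$$

*Step 3: the remainders.* We claim that

$$\lim_{m\to\infty}\limsup_{n\to\infty}\Big\{E|\Theta^*|^2+\sup_tE|\Theta^{(t)*}|^2\Big\}=0. \tag{7.6}$$

Given $\beta$, the starred value of a series $\sum b_k\mathsf p_k/(2k)$ is complex normal with variance $\sum b_k^2\beta^k/(2k)$.

Consider first the event $\beta\le y+n^{-1/3}$. There $\beta^k\le\{1+o(1)\}y^k$ for $k\le K$, and the terms with $k>K$ contribute $o(1)$ to each variance. By (7.4), the conditional variances of $\xi^*$, $\eta_t^*$ and $\dot\eta_t^*$ are bounded by a constant free of $m$, and that of $(\xi+\eta_0-\bar\xi)^*$ tends to zero. Moreover,

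$$|\Theta|\le\sum_{l>m}\frac{(|\xi|+|\eta_0|)^l}{l!}+|e_m(\xi+\eta_0)-e_m(\bar\xi)| .$$

Hölder's inequality and the growth of normal moments now give (7.6) on this event.

The complementary event has probability at most $e^{-n^{1/3}/C}$, since $\beta$ is a ratio of chi-square variables and has mean $y$. For every $\beta$, the conditional variance of $\xi^*$ is at most $C\log n\,\log\{1/(1-\beta)\}$. The variances of the other series are at most $C(\log n)(1-\beta)^{-2}$. For integers $s=O(\log n)$,

$$E(1-\beta)^{-s}=\prod_{l=1}^s\frac{N/2-l}{(N-n)/2-l}\le n^s .$$

So, for fixed $m$, the fourth moments of $\Theta^*$ and $\Theta^{(t)*}$ are at most $e^{C\log^2n}$. By Cauchy–Schwarz, the complementary event contributes $o(1)$. This proves (7.6).

*Step 4: the main term.* Form $V^{[l]}$ from $N$ of the vectors $g_i$ with $a_i=0$, using the constant arrays $c_s=(-1)^s\Lambda_s/2$. Tilting by $e^{-\operatorname{tr}(TS)/2}$ keeps these vectors independent and makes $E\Delta_i=-R$. The labels in $V^{[l]}$ are distinct, so

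$$E\{V^{[l]}e^{-\operatorname{tr}(TS)/2}\}=\hat P(T)\,\bar\xi^{\,l}.$$

Together with (7.5), (7.6) and Lemma 7.3, this yields

$$\limsup_n\mathrm{TV}(P,Q)\le\limsup_m\limsup_n\frac12E\Big|\sum_{l=1}^mV^{[l]}/l!\Big| .$$

Lemma 7.1 applies with $\pi_i=1$, $\Pi=N$ and $v=\sum_{s\le K}\Lambda_s^2y^s/(2s)$. Pass to a subsequence on which $v\to v_0\le J'/2$. The lemma shows that $V^{[1]}$ converges in law to $\sqrt{v_0}\,Z$. On expanding the square, it also shows that

$$E\{V^{[l]}-v^{l/2}\mathrm{He}_l(V^{[1]}/\sqrt v)\}^2\to0,$$

where the second term is read as a polynomial in $V^{[1]}$ and $v$. The second moments are bounded, so $\frac12E|\sum_{l=1}^mV^{[l]}/l!|$ tends to $\frac12E|\sum_{l=1}^mv_0^{l/2}\mathrm{He}_l(Z)/l!|$. As $m\to\infty$, this tends to

$$\tfrac12E\big|e^{\sqrt{v_0}Z-v_0/2}-1\big|=1-2\Phi(-\sqrt{v_0}/2),$$

uniformly in $v_0\le J'/2$. This proves (7.3).

*Step 5: conclusion.* Write $\Pr_j$ for probability under hypothesis $j$. By (7.3), every estimate satisfies

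$$\Pr\nolimits_j(\hat d<d_j)+\Pr\nolimits_{j+1}(\hat d>d_{j+1})\ge2\Phi\big(-\sqrt{J'/8}\big)-o(1).$$

Summing over $j<M$ gives $\liminf\mathcal R_n(0)\ge\frac M{M+1}\,2\Phi(-\sqrt{J'/8})$. Now let $M\to\infty$, $\epsilon\to0$ and $\kappa'\uparrow\kappa$. Then $J'\to J(\tau A_\kappa)$.

The cases $\tau=0$ and $\tau=\infty$ follow by monotonicity in $D$, noting that the upper bound used only $p\ge n$. The two equivalences follow by passing to subsequences. $\Box$

**Proof of Theorem 4.1.**

*Proof of Part (I).* Necessity follows from $\mathcal M_0\subset\mathcal M_r$. For sufficiency, all inequalities below hold with probability tending to one, uniformly on $\mathcal M_r$, by Fact 1. Rotate so that $\Sigma=\mathbf{BB}^\top+\Psi$ is diagonal with decreasing entries. Let $\lambda_j(\cdot)$ denote the $j$th largest eigenvalue.

Eigenvalues of $\mathbf Y^\top\mathbf Y$ beyond the $d$th are at most $\|(U_1,\dots,U_n)\|_{\rm op}^2\le Cp$. For $j=\min(d,n^*)\ge1$, we have $\mathbf Y^\top\mathbf Y\succeq(p/\kappa)\sum_{i\le j}g_ig_i^\top$, so $\lambda_j(\mathbf Y^\top\mathbf Y)\ge np/C$. Thus $\min(d,n^*)\le\hat d_0\le d$, and S1 is correct whenever it stops. It remains to analyse S2 and S3 for $n^*\le d\le D$.

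Write $(Y_1,\dots,Y_{n_1})=\Sigma^{1/2}G$. Split the rows of $G$, and the coordinates of $x\in\mathbb R^p$, into blocks $1,2,3$ of sizes $r$, $d-r$ and $p-d$. Let $P_\perp$ be the projection in S2. Given $G$, the projected observations are independent $N(0,P_\perp\Sigma P_\perp)$. This covariance has the same eigenvalues as $\Sigma'=\Sigma^{1/2}P_\perp\Sigma^{1/2}$, and

$$x^\top\Sigma'x=\min_u\|\Sigma^{1/2}(x-Gu)\|^2 .$$

We need three bounds.

- The matrix $\Sigma-\Sigma'$ is positive semidefinite of rank at most $n_1$. Hence $\lambda_{d-n_1}(\Sigma')\ge p/\kappa$ and $\lambda_{d+1}(\Sigma')\le\sigma^2$.
- For a unit vector $x$, solve $G_1u=x_1$ with $\|u\|\le C/\sqrt n$. This is possible because $n_1-r\ge n/C$. Since $\|G_2\|_{\rm op}\le C\sqrt n$ and $\|G_3\|_{\rm op}\le C\sqrt p$, we get $\lambda_1(\Sigma')\le C_0p$ for a constant $C_0\ge1$.
- The vectors with $(x_1,x_2)=(G_1u,G_2u)$ for some $u$ form a subspace of codimension $d-n_1\ge n/C$. On it, $\|u\|\le C\|x\|/\sqrt n$ and $x^\top\Sigma'x\le\sigma^2\|x_3-G_3u\|^2$. Hence $\lambda_{d-n_1+1}(\Sigma')\le Cp/n$.

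After the scaling in S2, there are $d-n_1\le n_2+(D-n)$ eigenvalues in $[1/(C_0\kappa),1]$. The squares of the others sum to $O(1/n)$. For any fixed $\tau>0$, apply Theorem 3.1 and Lemma 7.2(I) conditionally on $G$, with sample size $n_2$ and upper bound $n_2+\lceil\tau n_2/\log n_2\rceil$. The limiting error probability can be made at most $2\Phi(-\sqrt{J(\tau A_{C_0\kappa})/8})$. Letting $\tau\to0$ slowly proves (I).

*Proof of Part (II).* Consider the class $\mathcal M_0$ with $n-r$ observations, dimension $p-r$, bound $D-r$, and with $\kappa^{1/3}$ and $\sigma^2/2$ in place of $\kappa$ and $\sigma^2$. We show that its minimax error probability is at most $\mathcal R_n(r)$. Theorem 3.2 then gives (II).

Multiply the observations of this smaller problem by $[p/\{\kappa^{1/3}(p-r)\}]^{1/2}$. Call the resulting parameters $(\mathbf B_2,\Psi_2)$ and the data matrix $\mathbf Y_2$. The eigenvalues of $\mathbf B_2^\top\mathbf B_2/p$ lie in $[\kappa^{-2/3},\kappa^{-1/3}]$, and $\|\Psi_2\|_{\rm op}\le\sigma^2$. With $\Xi$ a standard normal $(p-r)\times r$ matrix, put

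$$\mathbf B=\begin{pmatrix}h^2I_r&0\\ h\,\Xi&\mathbf B_2\end{pmatrix},\qquad \Psi=\begin{pmatrix}0&0\\0&\Psi_2\end{pmatrix}.$$

Keep $n$ fixed and let $h\to\infty$. Then $(\mathbf B^\top\mathbf B)^{-1}\to\operatorname{diag}\{0,(\mathbf B_2^\top\mathbf B_2)^{-1}\}$, so this model lies in $\mathcal M_r$ with probability tending to one.

Let $\mathbf F_1$ be the $r\times n$ matrix of the first $r$ factors. Choose an orthogonal $O$, depending only on $\mathbf F_1$, with $\mathbf F_1O=(\mathbf F_{11},0)$ and $\mathbf F_{11}$ invertible. In law,

$$\mathbf Y=\begin{pmatrix}h^2\mathbf F_{11}&0\\ h\,\Xi\mathbf F_{11}+\mathbf Y_1&\mathbf Y_2\end{pmatrix}O^\top,$$

where $\mathbf Y_1$ holds $r$ further independent observations from the smaller model. Deleting $\mathbf Y_1$ amounts to shifting $\Xi$ by $h^{-1}\mathbf Y_1\mathbf F_{11}^{-1}$. This changes the law of $\mathbf Y$ by $o(1)$ in total variation. Both limits are uniform over the smaller class.

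Without $\mathbf Y_1$, the matrix can be simulated from $\mathbf Y_2$ alone. Applying any estimate for $\mathcal M_r$ to it and subtracting $r$ gives an estimate for the smaller problem whose maximal error probability is larger by at most $o(1)$. $\Box$
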